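# Determinantal Point Process Approximation under Partial Attraction: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal point process (DPP) cannot approximate a log-supermodular distribution better than the independent distribution $\nu_I$ with the same marginals does. We ask what remains of this fact when the target is only partly attractive. Writing $\mathrm{PLC}$ for the log-supermodular family, we prove that every distribution $p^*$ on the subsets of a finite set satisfies
$$
\mathrm{KL}(p^*\|\nu_I)\le 2\,\mathrm{KL}(p^*\|\mathrm{DPP})+\mathrm{KL}(p^*\|\mathrm{PLC}).
$$
Thus every DPP misses at least half of what an attractive model gains over independence. After normalization by $\mathrm{KL}(p^*\|\nu_I)$, and up to closure, this is the only nontrivial constraint on the two errors. We deduce lower bounds on the DPP approximation error that sum over a forest of positively correlated pairs, or over all such pairs, with optimal leading constants. The proof rests on a new comparison inequality: the mean of a log-supermodular function under a DPP is at most its $L^2$ norm under the independent distribution with the same marginals. No such trade-off holds if log-supermodularity is relaxed to positive association, or if DPPs are replaced by general log-submodular distributions.

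## 1 Introduction

Determinantal point processes are a standard model for random subsets whose elements repel one another [1, 2]. Observed subsets often show attraction as well, and several extensions of DPPs have been designed to accommodate it [3, 4]. To decide whether an extension is needed, one would like to know how much attraction costs an ordinary DPP. Maximum likelihood for DPPs is NP-hard [5], so lower bounds on this cost that avoid optimizing the kernel are of particular interest.

Anzai and Hino [6] study the error $\mathrm{KL}(p^*\|\mathrm{DPP})$ of the best DPP approximation of a target $p^*$. Their baseline is the product $\nu_I$ of the one-dimensional marginals of $p^*$. They prove that no DPP improves on this baseline if $p^*$ is weakly positively associated, and in particular if it satisfies the positive lattice condition (PLC), that is, if it is log-supermodular. For a general target they bound the error from below by the error of a single marginal. This yields the mutual information of one positively correlated pair, which is at most $\log 2$.

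A general target has a natural attractive part, namely the improvement over $\nu_I$ achieved by the best log-supermodular model. Likelihood maximization in this family is studied in [7]. We ask:

> *If a log-supermodular model explains a given share of the dependence in $p^*$, how large a share can a DPP explain?*

The result of [6] suggests that the two shares might sum to at most one. This turns out to be false. The correct constraint gives the attractive share weight one half.

The closest earlier inequalities compare negatively dependent variables with independent ones. Christofides and Vaggelatou [8] show that negative association lowers the mean of every supermodular function; see also [9]. Duppala et al. [10] obtain the corresponding comparison of exponential moments for *monotone* functions, as did Harvey and Olver [11] for pipage rounding. Likelihood ratios of attractive models are usually not monotone, so these results do not apply to them. Products of single-coordinate functions can be handled by negative association and the Cauchy–Schwarz inequality, at the price of an exponent $2$. Entropy inequalities of this type, with weight $1/2$ on each coordinate, appear in work of Ercan [12].

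Section 3 proves that, for DPPs, the exponent $2$ suffices for *all* log-supermodular functions. We use the semigroup interpolation method that Carlen, Lieb and Loss [13] applied to permanents, and the exterior-algebra description of DPPs developed by Lyons [14]. The new step writes the derivative along the semigroup as a sum of squared Hilbert-space distances. The weights in this sum may be negative, but they define a positive semidefinite form.

Section 4 derives the trade-off inequality and two explicit lower bounds on the DPP error. Both use only pairwise marginals, and both can grow linearly with the size of the ground set. Section 5 determines the closure of the set of attainable pairs of errors. It also shows that the trade-off disappears for the larger attractive and repulsive families considered in [6].

## 2 Preliminaries

### 2.1 Determinantal point processes and approximation errors

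Let $Y$ be a random subset of $[N]=\{1,\dots,N\}$, and put $X_i=1\{i\in Y\}$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Given a real symmetric matrix $O\preceq K\preceq I$, the DPP with marginal kernel $K$ is the distribution $q$ for which
$$
\Pr(S\subset Y)=\det K_S\qquad(S\subset[N]).
$$
It is strictly positive when $O\prec K\prec I$. In that case $q(S)\propto\det L_S$ with $L=K(I-K)^{-1}$, and $\log q$ is submodular [6, Lemma 1]. We denote by $\nu_q$ the independent distribution with inclusion probabilities $K_{ii}$.

For a target $p^*$, the total correlation is
$$
T(p^*)=\mathrm{KL}(p^*\|\nu_I)=\sum_i H(X_i)-H(p^*),
$$
where $H$ denotes entropy. It is the minimum of $\mathrm{KL}(p^*\|\nu)$ over product distributions $\nu$. For a family $\mathcal M$, let $\mathrm{KL}(p^*\|\mathcal M)$ be the infimum of $\mathrm{KL}(p^*\|m)$ over strictly positive $m\in\mathcal M$. Admitting limits of such $m$ does not change this infimum.

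Some of our examples have zeros. The function $T$ is continuous, and $\mathrm{KL}(\cdot\|\mathcal M)$ is upper semicontinuous because it is an infimum of continuous functions. Hence an upper bound on the error of such an example persists, up to an arbitrarily small loss, for nearby strictly positive targets.

### 2.2 Log-supermodular functions

A function $G:2^{[N]}\to[0,\infty)$ is log-supermodular if
$$
G(S)G(S')\le G(S\cup S')\,G(S\cap S')\qquad(S,S'\subset[N]).
$$
This class is closed under products and positive powers, and it contains every nonnegative function of a single coordinate. We write $\mathrm{PLC}$ for the family of log-supermodular distributions. Two known results will be used.

**Theorem (Marginalization; Karlin and Rinott [15]).** *If $F(S,S')$ is log-supermodular on $2^{[N]}\times2^{[M]}$, then $S\mapsto\sum_{S'}F(S,S')$ is log-supermodular.*

**Theorem (Optimality of independence; [6, Corollary 1]).** *If $p^*\in\mathrm{PLC}$ is strictly positive, then $\mathrm{KL}(p^*\|\mathrm{DPP})=T(p^*)$.*

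Given $\mu\in[0,1]^N$, define commuting projections $R_i$ and the resampling semigroup $P_t$ by
$$
(R_iF)(S)=\mu_iF(S+i)+(1-\mu_i)F(S-i),\qquad P_t=\exp\Big(t\sum_i(R_i-I)\Big).
$$
As $t\to\infty$, the function $P_tF$ converges to the mean of $F$ under the independent distribution with marginals $\mu$.

**Lemma 1.** *If $F$ is log-supermodular, then so is $P_tF$ for every $t\ge0$.*

The standard proof is recalled in Appendix A.1. Taking $\mu_i=1/2$ and $t\downarrow0$ shows that every nonzero log-supermodular function is a limit of strictly positive ones with the same total mass.

## 3 Comparison of a DPP with Its Independent Counterpart

All our lower bounds follow from the next inequality.

**Theorem 1.** *For every DPP $q$ and every log-supermodular function $G$,*
$$
\mathbb E_q[G(Y)]\le\big(\mathbb E_{\nu_q}[G(Y)^2]\big)^{1/2}.\tag{1}
$$

For example, a family $\mathcal L$ of sets closed under union and intersection satisfies $q(\mathcal L)\le\nu_q(\mathcal L)^{1/2}$. Equality holds when $q$ is uniform on $\{\{1\},\{2\}\}$ and $\mathcal L=\{\{1\}\}$, so the exponent $2$ cannot be lowered.

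We prepare two lemmas. The first contains everything we use about DPPs.

### 3.1 Signed Exchange Weights

For fixed $i$, the symbol $\sum_{S,j}$ denotes a sum over all $j\ne i$ and all $S\subset[N]\setminus\{i,j\}$.

**Lemma 2.** *Let $q$ be a DPP whose kernel $K$ is an orthogonal projection, and put $\mu_i=K_{ii}$. There are real numbers $c_{ij}(S)$, indexed by $S\subset[N]$ and distinct $i,j\notin S$, with the following properties.*

*(a) $c_{ij}(S)=c_{ji}(S)$.*

*(b) Whenever $i\notin S$,*
$$
\sum_{j\notin S+i}c_{ij}(S)=(1-\mu_i)\,q(S+i),\qquad \sum_{j\in S}c_{ij}(S-j)=\mu_i\,q(S).
$$

*(c) For every $i$ and all functions $f,g$ from $2^{[N]-i}$ to a real Hilbert space,*
$$
\sum_{S,j}c_{ij}(S)\,\|f(S)-g(S+j)\|^2\ge0.
$$

*Proof.* Identify real functions on $2^{[N]}$ with the exterior algebra of $\mathbb R^N$ through the orthonormal basis $e_{s_1}\wedge\dots\wedge e_{s_k}$, $s_1<\dots<s_k$. For $u\in\mathbb R^N$, let $a(u)$ be the transpose of the map $\phi\mapsto u\wedge\phi$, and put $a_j=a(e_j)$. Then $(a_j\phi)(S)$ vanishes if $j\in S$. If $j\notin S$, it equals $\pm\phi(S+j)$, with a sign depending only on $S$ and $j$. The standard relation
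$$
a(u)a(v)^\top+a(v)^\top a(u)=\langle u,v\rangle I\tag{2}
$$
implies $\|a(u)\|_{\rm op}\le\|u\|$.

Let $u_1,\dots,u_n$ be an orthonormal basis of the range of $K$, and set $\psi=u_1\wedge\dots\wedge u_n$. The coordinates of $\psi$ are the maximal minors of the matrix $(u_1,\dots,u_n)$, so $q(S)=\psi(S)^2$. Moreover,
$$
a(u)\psi=0\quad(u\in\ker K),\qquad a(u)^\top\psi=0\quad(u\in\operatorname{ran}K).\tag{3}
$$
Define
$$
c_{ij}(S)=K_{ij}\,(a_i\psi)(S)\,(a_j\psi)(S).
$$
Property (a) is immediate.

Fix $i$ and put $b=Ke_i-\mu_ie_i$. Then $b\perp e_i$, and $K^2=K$ gives $\|b\|^2=\mu_i(1-\mu_i)$. We have $(1-\mu_i)e_i-b\in\ker K$ and $\mu_ie_i+b\in\operatorname{ran}K$. Hence (2) and (3) yield
$$
a(b)\psi=(1-\mu_i)\,a_i\psi,\qquad a(b)^\top a_i\psi=-a_i\,a(b)^\top\psi=\mu_i\,a_ia_i^\top\psi.\tag{4}
$$
Here $a_ia_i^\top$ is multiplication by $1\{i\notin S\}$.

Let $f,g$ be real functions on $2^{[N]-i}$, extended by zero to sets containing $i$. With products of functions taken pointwise,
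$$
\sum_{S,j}c_{ij}(S)f(S)g(S+j)=\big\langle f\cdot a_i\psi,\ a(b)(g\cdot\psi)\big\rangle.\tag{5}
$$
If $g\equiv1$ on $2^{[N]-i}$, the first identity in (4) turns the right-hand side into $(1-\mu_i)\sum_Sf(S)q(S+i)$. If $f\equiv1$ on $2^{[N]-i}$, the second turns it into $\mu_i\sum_Sg(S)q(S)$. This proves (b).

Finally, (5) and the bound on $\|a(b)\|_{\rm op}$ give
$$
\begin{aligned}
2\sum_{S,j}c_{ij}(S)f(S)g(S+j)
&\le2\sqrt{\mu_i(1-\mu_i)}\;\|f\cdot a_i\psi\|\,\|g\cdot\psi\|\\
&\le(1-\mu_i)\|f\cdot a_i\psi\|^2+\mu_i\|g\cdot\psi\|^2\\
&=\sum_{S,j}c_{ij}(S)\big(f(S)^2+g(S+j)^2\big),
\end{aligned}
$$
where the last step uses (b). This is (c) for real-valued functions. The general case follows by summing over an orthonormal basis of the span of the values of $f$ and $g$. ∎

**Remark 1.** The weights cannot always be chosen nonnegative. Suppose that $K$ has rank two, so that $K_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^2$. For each triple $\{i,j,l\}$, property (a) and the second identity in (b) give three independent equations in three unknowns. They therefore force the value constructed above,
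$$
c_{ij}(\{l\})=\langle v_i,v_j\rangle\det(v_l,v_i)\det(v_l,v_j).
$$
This is negative when $v_l$ lies strictly inside an acute angle formed by $v_i$ and $v_j$. Pointwise inequalities will therefore not suffice, and we must use (c).

### 3.2 Monotonicity under Resampling

For $w,x,y,z>0$, put
$$
\Phi(w,x,y,z)=\frac{w^2}{x}-x+\frac{z^2}{y}-y+\frac{2(x-y)(w-z)}{w+z}.\tag{6}
$$
The first four terms will come from a derivative. The last is antisymmetric in $x$ and $y$, and is chosen to make $\Phi$ a squared distance.

**Lemma 3.** *There is a map $h$ from $(0,\infty)^2$ to a real Hilbert space such that, whenever $xy\le wz$,*
$$
\Phi(w,x,y,z)=\big\|h(w,x/w)-h(z,z/y)\big\|^2.
$$

*Proof.* Let $h(u,\theta)\in L^2((0,\infty)^2;\mathbb R^2)$ be the function
$$
(s,\tau)\mapsto\sqrt2\,e^{-s/u}\,\big(1\{\tau<\theta\},\ 1\{\tau<1/\theta\}\big).
$$
Integration gives
$$
\langle h(u,\theta),h(u',\theta')\rangle=\frac{2uu'}{u+u'}\Big(\min\{\theta,\theta'\}+\min\{1/\theta,1/\theta'\}\Big).
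$$
The hypothesis says that $x/w\le z/y$. The squared distance therefore equals
$$
\Big(x+\frac{w^2}{x}\Big)+\Big(\frac{z^2}{y}+y\Big)-\frac{4(xz+wy)}{w+z}.
$$
This agrees with (6), because $(x+y)(w+z)-2(xz+wy)=(x-y)(w-z)$. ∎

*Proof of Theorem 1.* By approximation, we may assume that $G$ is strictly positive. We may also assume that $K$ is a projection. Indeed,
$$
\begin{pmatrix}K&\sqrt{K(I-K)}\\ \sqrt{K(I-K)}&I-K\end{pmatrix}
$$
is a projection whose DPP on $[2N]$ has marginal $q$ on $[N]$. Replacing $G$ by the log-supermodular function $S\mapsto G(S\cap[N])$ leaves both sides of (1) unchanged.

Take $\mu_i=K_{ii}$ and set $G_t=(P_tG^2)^{1/2}$. By Lemma 1, $G_t$ is strictly positive and log-supermodular. The quantity $\mathbb E_q[G_t]$ equals the left-hand side of (1) at $t=0$ and tends to the right-hand side as $t\to\infty$. It suffices to show that it is nondecreasing.

Since $2G_t\,\partial_tG_t=\sum_i(R_i-I)G_t^2$,
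$$
\begin{aligned}
2\frac{d}{dt}\mathbb E_q[G_t]
={}&\sum_i\sum_{S\not\ni i}(1-\mu_i)\,q(S+i)\Big(\frac{G_t(S)^2}{G_t(S+i)}-G_t(S+i)\Big)\\
&+\sum_i\sum_{S\not\ni i}\mu_i\,q(S)\Big(\frac{G_t(S+i)^2}{G_t(S)}-G_t(S)\Big).
\end{aligned}
$$
For distinct $i,j\notin S$, abbreviate
$$
(w,x,y,z)=\big(G_t(S),\ G_t(S+i),\ G_t(S+j),\ G_t(S+i+j)\big).
$$
Substituting the two identities of Lemma 2(b) gives
$$
2\frac{d}{dt}\mathbb E_q[G_t]=\sum_i\sum_{S,j}c_{ij}(S)\Big(\frac{w^2}{x}-x+\frac{z^2}{y}-y\Big).
$$
Interchanging $i$ and $j$ fixes $w$, $z$ and $c_{ij}(S)$, and interchanges $x$ and $y$. The last term of (6) therefore contributes zero when summed against these weights, and
$$
2\frac{d}{dt}\mathbb E_q[G_t]=\sum_i\sum_{S,j}c_{ij}(S)\,\Phi(w,x,y,z).\tag{7}
$$
Now fix $i$ and define, for $S\subset[N]-i$,
$$
f(S)=h\Big(G_t(S),\frac{G_t(S+i)}{G_t(S)}\Big),\qquad g(S)=h\Big(G_t(S+i),\frac{G_t(S+i)}{G_t(S)}\Big).
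$$
Log-supermodularity gives $xy\le wz$, so Lemma 3 yields $\Phi(w,x,y,z)=\|f(S)-g(S+j)\|^2$. By Lemma 2(c), the inner sum in (7) is nonnegative for every $i$. ∎

## 4 Partial Attraction: What Every DPP Must Miss

### 4.1 The Trade-off Inequality

Applying Theorem 1 to the square root of a likelihood ratio gives our main result.

**Theorem 2.** *Every distribution $p^*$ on $2^{[N]}$ satisfies*
$$
T(p^*)\le2\,\mathrm{KL}(p^*\|\mathrm{DPP})+\mathrm{KL}(p^*\|\mathrm{PLC}).\tag{8}
$$

*Proof.* Let $q$ be a DPP and let $r\in\mathrm{PLC}$, both strictly positive. The function $G=(r/\nu_q)^{1/2}$ is log-supermodular and satisfies $\mathbb E_{\nu_q}[G^2]=1$. By Jensen's inequality and Theorem 1,
$$
\mathbb E_{p^*}[\log G]-\mathrm{KL}(p^*\|q)=\mathbb E_{p^*}\Big[\log\frac{qG}{p^*}\Big]\le\log\mathbb E_q[G]\le0.
$$
On the other hand,
$$
2\,\mathbb E_{p^*}[\log G]=\mathrm{KL}(p^*\|\nu_q)-\mathrm{KL}(p^*\|r)\ge T(p^*)-\mathrm{KL}(p^*\|r).
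$$
Combine these inequalities and take the infima over $q$ and $r$. ∎

In particular, for a strictly positive target, every strictly positive $r\in\mathrm{PLC}$ certifies the bound
$$
\mathrm{KL}(p^*\|\mathrm{DPP})\ge\frac12\,\mathbb E_{p^*}\Big[\log\frac{r}{\nu_I}\Big].\tag{9}
$$

**Example 1 (Mirrored targets).** Let $(X_1,\dots,X_n)$ have a log-supermodular distribution $p_0$. Put $X_{n+i}=1-X_i$, and let $p^*$ be the resulting distribution on $2^{[2n]}$. Then
$$
T(p^*)=2T(p_0)+H(p_0).
$$
Let $q_n$ be the DPP with kernel $\frac12\left(\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right)$. It selects one element of each pair $\{i,n+i\}$, uniformly and independently, so $\mathrm{KL}(p^*\|q_n)=T(p_0)$.

Let $r$ be the product of the marginals of $p^*$ on the two halves of $[2n]$. Complementing all coordinates preserves log-supermodularity, so $r\in\mathrm{PLC}$. Also $\mathrm{KL}(p^*\|r)=H(p_0)$. Thus equality holds in (8), with
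$$
\mathrm{KL}(p^*\|\mathrm{DPP})=T(p_0),\qquad \mathrm{KL}(p^*\|\mathrm{PLC})=H(p_0).
$$

We write $\pi_n$ for the mirrored target obtained when $p_0$ is uniform on $\{\emptyset,[n]\}$. It satisfies
$$
T(\pi_n)=(2n-1)\log2,\quad \mathrm{KL}(\pi_n\|\mathrm{DPP})=(n-1)\log2,\quad \mathrm{KL}(\pi_n\|\mathrm{PLC})=\log2.\tag{10}
$$

**Remark 2.** For weakly repulsive kernels the coefficient $2$ can be reduced. Suppose that $K_{ii}=1/2$ for all $i$ and that $\rho=\|2K-I\|_{\rm op}>0$. Let $q_0$ be the DPP whose kernel satisfies $2K_0-I=(2K-I)/\rho$, and choose $t$ with $e^{-t}=\rho$. The identity $\mathbb E_q\prod_{i\in S}(2X_i-1)=\det(2K-I)_S$ shows that $\mathbb E_q[G]=\mathbb E_{q_0}[P_tG]$. Theorem 1 and the hypercontractive inequality on the uniform cube [16] then give
$$
\mathbb E_q[G]\le\|P_tG\|_2\le\|G\|_{1+\rho^2}
$$
for log-supermodular $G$. Taking $G=(r/\nu_q)^{1/(1+\rho^2)}$ with $r\in\mathrm{PLC}$ yields
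$$
T(p^*)\le(1+\rho^2)\,\mathrm{KL}(p^*\|q)+\mathrm{KL}(p^*\|r).
$$

### 4.2 Lower Bounds from Many Positively Correlated Pairs

In this subsection $p^*$ is strictly positive and $\delta_{ij}=\operatorname{Cov}_{p^*}(X_i,X_j)$. Proposition 1 of [6] bounds the DPP error below by the mutual information $I_{p^*}(X_i;X_j)$, and hence by $8\delta_{ij}^2$, for any one pair with $\delta_{ij}>0$. We obtain summed versions of both bounds. No assumption is made on the remaining dependence in $p^*$.

Call a forest on $[N]$ *attractive* if $\delta_{ij}\ge0$ on each of its edges.

**Corollary 1.** *The DPP approximation error satisfies*
$$
\mathrm{KL}(p^*\|\mathrm{DPP})\ge\frac12\max_{\mathcal F\text{ attractive forest}}\ \sum_{\{i,j\}\in\mathcal F}I_{p^*}(X_i;X_j).
$$
*The constant $1/2$ is optimal.*

*Proof.* Given $\mathcal F$, consider the Chow–Liu distribution [17]
$$
r=\nu_I\prod_{\{i,j\}\in\mathcal F}\frac{p^*_{\{i,j\}}}{p^*_{\{i\}}\,p^*_{\{j\}}},
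$$
where subscripts denote marginals. Summing out leaves one at a time shows that $r$ is a probability distribution. The $2\times2$ table of $p^*_{\{i,j\}}$ has determinant $\delta_{ij}\ge0$, so each factor is log-supermodular. Now apply (9).

For $\pi_n$ with $n\ge2$, spanning trees of the two halves form an attractive forest of weight $2(n-1)\log2$. By (10), strictly positive perturbations of $\pi_n$ rule out any larger constant. ∎

The maximum is computed by a maximum-weight spanning forest algorithm. When positive correlations are weak but numerous, it is better to use all of them.

**Corollary 2.** *Let $\Sigma$ have zero diagonal and off-diagonal entries $\Sigma_{ij}=\max\{\delta_{ij},0\}$. Then*
$$
\mathrm{KL}(p^*\|\mathrm{DPP})\ge\frac{4\sum_{i<j}\Sigma_{ij}^2}{1+4\|\Sigma\|_{\rm op}}.
$$
*The constant $4$ in the numerator is optimal.*

*Proof.* Put $\lambda=4/(1+4\|\Sigma\|_{\rm op})$ and $J=\lambda\Sigma$, so that $1-\|J\|_{\rm op}=\lambda/4$. Let $\xi_i=X_i-\mathbb E_{p^*}[X_i]$, and define
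$$
r=Z^{-1}\nu_I\exp(2\xi^\top J\xi),\qquad Z=\mathbb E_{\nu_I}[\exp(2\xi^\top J\xi)].
$$
Since $J$ has nonnegative entries, $r\in\mathrm{PLC}$.

Because $J$ has zero diagonal, the exponent is affine in each $\xi_i$. Hoeffding's lemma gives $\mathbb E[e^{s\xi_i}]\le e^{s^2/8}=\mathbb E[e^{s\gamma_i/2}]$ for a standard Gaussian variable $\gamma_i$. Replacing the $\xi_i$ one at a time by independent variables $\gamma_i/2$ gives
$$
Z\le\mathbb E[e^{\gamma^\top J\gamma/2}]=\det(I-J)^{-1/2}.
$$
For $|s|\le\theta<1$ we have $-\log(1-s)\le s+s^2/(2(1-\theta))$. Apply this to the eigenvalues of $J$. Since $\operatorname{tr}J=0$,
$$
\log Z\le\frac{\|J\|_F^2}{4(1-\|J\|_{\rm op})}=\lambda\|\Sigma\|_F^2.
$$
Moreover, $\mathbb E_{p^*}[2\xi^\top J\xi]=2\lambda\|\Sigma\|_F^2$. Hence (9) gives the lower bound $\lambda\|\Sigma\|_F^2/2$, as claimed.

For optimality, mirror two fair bits with covariance $\delta>0$ as in Example 1. The DPP error is their mutual information, $8\delta^2+O(\delta^4)$, while the bound equals $8\delta^2/(1+4\delta)$. Let $\delta\downarrow0$ and perturb to strictly positive targets. ∎

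## 5 Sharpness: The Attainable Pairs of Errors

### 5.1 The Exact Region

For a strictly positive target that is not a product distribution, define the normalized errors
$$
\alpha(p^*)=\frac{\mathrm{KL}(p^*\|\mathrm{DPP})}{T(p^*)},\qquad \beta(p^*)=\frac{\mathrm{KL}(p^*\|\mathrm{PLC})}{T(p^*)}.
$$
The shares of dependence explained by the two families are $1-\alpha$ and $1-\beta$. Let $\mathcal R$ be the set of pairs $(\alpha,\beta)$ obtained as $N$ and $p^*$ vary.

**Theorem 3.** *The closure of $\mathcal R$ is*
$$
\{(\alpha,\beta)\in[0,1]^2:\ 2\alpha+\beta\ge1\}.
$$

We use the following consequence of the chain rule, proved in Appendix A.2.

**Lemma 4.** *Each of $T$, $\mathrm{KL}(\cdot\|\mathrm{DPP})$ and $\mathrm{KL}(\cdot\|\mathrm{PLC})$ is additive over independent products of targets.*

*Proof of Theorem 3.* Both families contain $\nu_I$, so $\alpha,\beta\in[0,1]$. Theorem 2 gives $2\alpha+\beta\ge1$.

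By Lemma 4, the point associated with $p_1^{\otimes k}\otimes p_2^{\otimes l}$ is the average of those associated with $p_1$ and $p_2$, with weights proportional to $kT(p_1)$ and $lT(p_2)$. Hence the closure of $\mathcal R$ is convex. It remains to show that it contains the four vertices.

A strictly positive DPP that is not a product has $\alpha=0$, which forces $\beta=1$. A strictly positive member of $\mathrm{PLC}$ that is not a product gives $(1,0)$, by the optimality of independence. By (10) and Theorem 2, strictly positive perturbations of $\pi_n$ approach $(1/2,0)$ as $n\to\infty$.

For the vertex $(1,1)$, let $N\ge3$ and $M=\binom N2$. Write $\nu$ for the uniform distribution, and put $\sigma_i=2X_i-1$ and $\chi=\prod_i\sigma_i$. Consider the distributions
$$
p^*=\nu\Big(1+\frac\chi2\Big),\qquad s_\pm=\nu\Big(1\pm\frac1{2M}\sum_{i<j}\sigma_i\sigma_j\Big).
$$
Then $\nu_I=\nu$, and Pinsker's inequality gives $T(p^*)\ge1/8$.

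If $F$ is supermodular, the conditional $\nu$-mean of $F\sigma_i\sigma_j$ given the other coordinates is nonnegative. Consequently $|\mathbb E_\nu[F\chi]|\le\mathbb E_\nu[F\sigma_i\sigma_j]$ for all $i<j$, and so $\mathbb E_{p^*}[F]\le\mathbb E_{s_+}[F]$. For submodular $F$, the same argument gives $\mathbb E_{p^*}[F]\le\mathbb E_{s_-}[F]$.

Let $m$ be a strictly positive member of $\mathrm{PLC}$ or $\mathrm{DPP}$, and take $F=\log(m/\nu)$. With the corresponding sign,
$$
T(p^*)-\mathrm{KL}(p^*\|m)=\mathbb E_{p^*}[F]\le\mathbb E_{s_\pm}[F]\le\mathrm{KL}(s_\pm\|\nu)\le\mathbb E_\nu\Big[\Big(\frac{s_\pm}{\nu}-1\Big)^2\Big]=\frac1{4M}.
$$
Thus $\alpha,\beta\ge1-2/M$, and we let $N\to\infty$. ∎

The region reveals a discontinuity. If $\beta=0$, then $p^*\in\mathrm{PLC}$ and $\alpha=1$, so a DPP explains none of the dependence. If $\beta$ is positive but arbitrarily small, a DPP can explain half of it. Theorem 2 shows that it cannot explain more than $(1+\beta)/2$.

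### 5.2 Failure of the Trade-off for Larger Families

The proof of optimality of independence in [6] covers all positively associated targets, and it uses only the log-submodularity of DPPs. Theorem 2 extends in neither direction, even with worse constants. Let $\mathrm{PA}$ be the family of distributions under which any two increasing functions have nonnegative covariance. Let $\mathrm{NLC}$ be the family of log-submodular distributions.

**Proposition 1.** *There is no constant $C$ for which either of the following holds for all $N$ and all strictly positive $p^*$:*
$$
T(p^*)\le C\big[\mathrm{KL}(p^*\|\mathrm{DPP})+\mathrm{KL}(p^*\|\mathrm{PA})\big],\tag{11}
$$
$$
T(p^*)\le C\big[\mathrm{KL}(p^*\|\mathrm{NLC})+\mathrm{KL}(p^*\|\mathrm{PLC})\big].\tag{12}
$$

*Proof.* By Section 2.1, we may use targets with zeros.

For (11), let $n=2m$. Under $p^*$, let $Y\cap[n]$ be a uniform $m$-element subset, and put $X_{n+i}=1-X_i$. Then
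$$
T(p^*)=2n\log2-\log\binom nm\ge n\log2.
$$
Under $r$, let $X_1,\dots,X_n$ be independent fair bits, and put
$$
X_{n+i}=1\Big\{\sum_{j\in[n]-i}X_j\ge m\Big\}.
$$
Increasing functions of independent variables are positively associated [18], so $r\in\mathrm{PA}$. Replacing each $X_k$ by $\max\{\min\{X_k,U_k\},V_k\}$, with further independent bits $U_k,V_k$ of means close to $1$ and $0$, shows that $r$ is a limit of strictly positive members of $\mathrm{PA}$.

On the event $\sum_{j\le n}X_j=m$, the definition of $r$ gives $X_{n+i}=1-X_i$. Therefore both $r$ and the DPP $q_n$ of Example 1 assign mass $2^{-n}$ to every point in the support of $p^*$. It follows that
$$
\mathrm{KL}(p^*\|r)=\mathrm{KL}(p^*\|q_n)=n\log2-\log\binom nm\le\log(n+1).
$$
This contradicts (11) for large $n$.

For (12), consider the distribution proportional to $\exp(-t\sum_{i\le n<j}\sigma_i\sigma_j)$ on $2^{[2n]}$. It is log-submodular and tends to $\pi_n$ as $t\to\infty$. Hence $\mathrm{KL}(\pi_n\|\mathrm{NLC})=0$, and (10) contradicts (12) for large $n$. ∎

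## 6 Conclusion

We determined how far the same dependence can be explained both by a DPP and by a log-supermodular model. The share explained by the DPP, plus half the share explained by the attractive model, is at most one. Every pair of shares in $[0,1]^2$ satisfying this constraint can be approached. Any log-supermodular fit therefore certifies a lower bound on the error of every DPP, and forests and ferromagnetic pair models give explicit certificates.

Determinantal structure enters the proof of Theorem 1 only through the reduction to projection kernels and Lemma 2. We do not know whether weights with the same three properties exist for all homogeneous strongly Rayleigh measures. Nor do we know whether Theorem 1 holds for strongly Rayleigh or negatively associated measures in general. Proposition 1 shows that log-submodularity alone is insufficient.

## Appendix A Technical Proofs

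### A.1 Proof of Lemma 1

Since the $R_i$ are commuting projections, $P_t=\prod_i(e^{-t}I+(1-e^{-t})R_i)$. Its transition kernel is therefore
$$
P_t(S,S')=\prod_i\kappa_i\big(1\{i\in S\},1\{i\in S'\}\big),
$$
where each $\kappa_i$ is a stochastic $2\times2$ matrix with determinant $e^{-t}>0$. Each factor is log-supermodular in $(S,S')$, and hence so is $P_t(S,S')F(S')$. Sum over $S'$ and apply the marginalization theorem. ∎

### A.2 Proof of Lemma 4

Additivity of $T$ follows from that of entropy. Let $\mathcal M$ be $\mathrm{DPP}$ or $\mathrm{PLC}$. Both families are closed under independent products, so
$$
\mathrm{KL}(p_1\otimes p_2\|\mathcal M)\le\mathrm{KL}(p_1\|\mathcal M)+\mathrm{KL}(p_2\|\mathcal M).
$$
Conversely, let $m\in\mathcal M$ be strictly positive, with marginal $m_1$ on the first block. The chain rule gives
$$
\mathrm{KL}(p_1\otimes p_2\|m)=\mathrm{KL}(p_1\|m_1)+\mathbb E_{Y_1\sim p_1}\big[\mathrm{KL}(p_2\|m(\cdot\mid Y_1))\big].
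$$
Both $m_1$ and $m(\cdot\mid Y_1)$ belong to $\mathcal M$. For DPPs, they are given by a principal submatrix of $K$ and a Schur complement in $L$, respectively. For $\mathrm{PLC}$, this follows from the marginalization theorem and the definition. The reverse inequality follows. ∎
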